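# A Short Proof of the Quality Guarantee for Density-Based Clustering using Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract** The SOPTICS algorithm of Schneider and Vlachos estimates densities from neighborhoods found by random projections. Its main guarantee says that, under a growth condition, $O(\log N)$ random partitionings supply every point with $2\cdot minPts$ of its $O(minPts)$ nearest neighbors. We give a self-contained proof of about one page, based on the angle of a triangle, a one-line recurrence and a union bound. We also show that the original statements need two corrections. The number of partitionings must depend on the size of the ball at which the growth condition starts, and the lower bound for the smoothed density estimate loses a constant factor.

## 1 Introduction

Density-based clustering groups points according to how crowded their surroundings are. In OPTICS [1], crowding is measured by the *core distance*, the distance from a point to its $minPts$-th nearest neighbor. Finding these neighbors is expensive. SOPTICS [8] instead splits the data repeatedly along random lines and collects neighbors from the small sets that remain.

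The main theorem of [8] (Theorem 9 there) states that enough of the collected neighbors are close. The bounds on the density estimates (Theorems 10 and 11 there) follow from it. The original proof controls how many projected distances are too long or too short, groups splits into trials, removes distant points shell by shell, and tracks the fraction of close points that survive. Here we show that it suffices to follow one pair of points and the size of the set containing them. We make the following **contributions**:

- We prove the neighborhood guarantee without tail bounds for projections or Chernoff bounds. The proof uses a weaker growth condition, gives a smaller radius, and covers every value of $minPts$.
- We identify the one property of the data on which the constant in the $O(\log N)$ depends. This dependence is not stated in [8], and we show that the theorem is false without it.

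## 2 Background and Related Work

Dasgupta and Sinha [3] computed the probability that one point is projected between two others, sharpening an estimate of Kleinberg [6]. Our Theorem 2 is their Corollary 2. We reprove it by the angle argument familiar from hyperplane rounding [5]. They bound the failure probability of a random projection tree by a sum over its levels. Such a bound is informative only when the sum is below one, which the growth condition of [8] does not ensure. In contrast, we only need the sum to be bounded.

Schneider and Vlachos also used the angle argument, and followed a single pair, in their work on hierarchical clustering [7]. There the size threshold exceeds the number of nearby points by a polylogarithmic factor, so every split is unlikely to separate the pair. In the present setting the last splits may each separate it with probability about $1/2$.

Dasgupta and Freund [2] analyzed random projection trees by weighing good splits against bad ones. Dhesi and Kar [4] did so one scale at a time and multiplied the resulting probabilities. A product over scales also appears in [8]. Our recurrence is a version of this idea in which the scale is the number of points in the set. We are not aware of a proof of the SOPTICS guarantee other than the one in [8].

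## 3 Our approach

Fix a point $A$ and a close neighbor $B$. A split is *bad* if it separates them, and *good* if it keeps them together and discards at least an eighth of the points. Good splits have probability at least $1/8$. If bad splits have probability at most $h$, then a good split comes before a bad one with probability at least $1/(1+8h)$. The growth condition makes $h$ summable over geometrically increasing set sizes. Hence the pair stays together with constant probability, and repetition finishes the proof.

### 3.1 Preliminaries

The input is a set $\mathcal P$ of $N$ distinct points in $\mathbb R^d$, with Euclidean distance $D$. Logarithms are natural unless a base is shown. As in [8], *whp* means with probability at least $1-N^{-c}$, for a constant $c$ that may be chosen freely. Ties among nearest neighbors are broken arbitrarily.

Table 1 lists the notation. We assume $N>m$. In [8], $c_m$ is a sufficiently large constant; throughout this paper, any $c_m\ge 20$ will do.

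| Symbol | Meaning |
|---|---|
| $k$ | the density parameter $minPts$ |
| $m=c_mk$ | the integer $minSize$; only larger sets are split |
| $T$ | number of partitionings, $c_p\log N$ in [8] |
| $D_j(A)$ | distance from $A$ to its $j$-th nearest point in $\mathcal P\setminus\{A\}$ |
| $r$ | $D_m(A)$ |
| $\mathcal N(A,\rho)$ | points of $\mathcal P$ at distance at most $\rho$ from $A$ |
| $\mathcal N(A)$ | neighbors of $A$ found by the algorithm |
| $\tilde D_j(A)$ | distance from $A$ to its $j$-th nearest point in $\mathcal N(A)$ |

Table 1: Notation

## 4 Data Partitioning

To *split* a set $\mathcal S$, choose a unit vector $L$ and a *pivot* $Q\in\mathcal S$, uniformly and independently. The two parts are $\{P\in\mathcal S: P\cdot L\le Q\cdot L\}$ and the rest of $\mathcal S$. Algorithm `Partition` splits recursively until each set has at most $m$ points; these are the *final sets*. Every level of the recursion uses a fresh line.

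Call a split *balanced* if neither part has more than $7|\mathcal S|/8$ points.

**Theorem 1** *A split of $s$ points is balanced with probability at least $3/4-1/s$.*

*Proof* The projections are almost surely distinct, so the size of the first part is uniform on $\{1,\dots,s\}$. The interval $[s/8,7s/8]$ contains at least $3s/4-1$ integers. □

For $s>m$ this probability exceeds $1/2$, so a split multiplies the expected size of the set containing a given point by at most $15/16$. That set is therefore unfinished after $i$ splits with probability at most $N(15/16)^i$. Thus `Partition` terminates almost surely. By a union bound over points and partitionings, the $c_L\log N$ lines that [8] draws for each partitioning suffice whp when the constant $c_L$ is large. We may therefore treat the supply of lines as unlimited.

## 5 Neighborhood and Density Estimate

SOPTICS runs `Partition` on $\mathcal P$ independently $T$ times. In every final set of every run, it picks a uniformly random *center*. The center becomes a neighbor of each other point of that set, and vice versa. This defines $\mathcal N(A)$.

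The core distance $D_k(A)$ is estimated by $\tilde D_k(A)$ or by a smoothed value $Davg(A)$. In the setting analyzed in [8] ($f=1$ there), $Davg(A)$ is the mean distance from $A$ to the points of $\mathcal N(A)$ within distance $\tilde D_{2k}(A)$.

## 6 Theoretical Analysis

We consider one pivot (Theorem 2), then one partitioning (Theorem 3), and then all partitionings (Theorem 4, the main theorem). Theorem 5 draws the consequences for the density estimates.

The growth condition of [8] for a point $A$ is

$$|\mathcal N(A,f_g^{3/2+c_s}f_d\,r)|\le 2^{\sqrt{f_g}}\,|\mathcal N(A,f_d\,r)|\qquad\text{for all integers }f_g\ge1, \tag{1}$$

where $f_d>1$ and $c_s>0$. Let $K\ge1$ be any number with $|\mathcal N(A,f_d\,r)|\le Km$. Setting $f_g=t^2$ gives

$$|\mathcal N(A,t^3r)|\le 2^tKm\qquad\text{for all integers }t\ge1. \tag{2}$$

We use only (2), and our constants depend on the data only through $K$. If (1) is required for every $f_d>1$ and the $m$-th neighbor is not tied, then taking $f_d$ close to $1$ allows $K=2$, so the constants do not depend on the data at all. In general, a dependence on $K$ is unavoidable (Theorem 6). We make no attempt to optimize constants.

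We begin with the fact, from [3], that a distant pivot rarely separates a close pair.

**Theorem 2** *If $D(A,Q)\ge D(A,B)>0$, then a split with pivot $Q$ separates $A$ from $B$ with probability at most $D(A,B)/(2D(A,Q))\le1/2$.*

*Proof* Separation means that exactly one of $(A-Q)\cdot L$ and $(B-Q)\cdot L$ is positive. For $Q=B$ this has probability $1/2$. Otherwise, by rotational symmetry, it has probability $\theta/\pi$, where $\theta$ is the angle of the triangle $ABQ$ at $Q$. Since $D(A,B)\le D(A,Q)$, we have $\theta\le\pi/2$. The distance from $A$ to the line $QB$ is $D(A,Q)\sin\theta\le D(A,B)$. Now use $\sin\theta\ge2\theta/\pi$. □

The next theorem is the heart of the argument. It takes the place of Theorems 6–8 of [8].

**Theorem 3** *Let $A$ satisfy (2), and let $B$ be one of its $3k$ nearest neighbors. Then `Partition` puts $A$ and $B$ in the same final set with probability at least $p:=(256K)^{-64}$.*

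*Proof* Consider the sets $\mathcal S\subseteq\mathcal P$ that contain both $A$ and $B$. For real $n\ge m$, define:

- $h(n)$, the largest probability that one split of such a set with $|\mathcal S|>n$ separates the pair (zero if there is no such set);
- $q(n)$, the smallest probability that `Partition`, started on such a set with $|\mathcal S|\le n$, never separates the pair.

Both functions are non-increasing, and $q(m)=1$. We show that $q(N)\ge p$.

*Good splits.* Let $s=|\mathcal S|>m\ge20k$. At most $3k$ points, including $A$, are strictly closer to $A$ than $B$ is. By Theorem 2, a split of $\mathcal S$ therefore separates the pair with probability at most $1/2+3k/(2s)$. By Theorem 1, it is balanced and keeps the pair together with probability at least

$$\Big(\frac34-\frac1s\Big)-\Big(\frac12+\frac{3k}{2s}\Big)=\frac14-\frac{3k+2}{2s}\ge\frac18 .$$

*The recurrence.* Let $\mathcal S$ attain the minimum $q':=q(8n/7)$, and suppose that $|\mathcal S|>n$. With probability at least $1-h(n)$, the first split keeps the pair together, and the pair then survives with probability at least $q'$. On a sub-event of probability at least $1/8$, the new set has at most $n$ points, which improves this bound from $q'$ to $q(n)$. Hence

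$$q'\ge(1-h(n))\,q'+\tfrac18\,(q(n)-q'),\qquad\text{so}\qquad q'\ge\frac{q(n)}{1+8h(n)}\ge e^{-8h(n)}q(n).$$

If $|\mathcal S|\le n$, then $q'=q(n)$ and the same bound holds. Since $(8/7)^{11}>4$, eleven applications give

$$q(4n)\ge e^{-88h(n)}q(n). \tag{3}$$

*Summation.* Let $|\mathcal S|>4^tKm$ with $t\ge1$. By (2), the pivot lies within distance $t^3r$ of $A$ with probability at most $2^{-t}$. Since $D(A,B)\le r$, any other pivot separates the pair with probability at most $1/(2t^3)$, by Theorem 2. So $h(4^tKm)\le2^{-t}+1/(2t^3)$. Using $h\le1$ for the terms with $j\le\lceil\log_4K\rceil$, we get

$$\sum_{j\ge0}h(4^jm)\le\lceil\log_4K\rceil+1+\sum_{t\ge1}\Big(\frac1{2^t}+\frac1{2t^3}\Big)\le\log_4K+4 .$$

Iterating (3) from $q(m)=1$ yields $q(N)\ge e^{-88\log_4(256K)}\ge p$. □

It remains to repeat the partitioning until many distinct close points have served as the center for $A$.

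**Theorem 4 (Main theorem)** *Let $T\ge(c_m/p)\,(3k+(c+1)\log N)$. With probability at least $1-N^{-c}$, for every point $A$ satisfying (2), the neighborhood $\mathcal N(A)$ contains at least $2k$ points within distance $D_{3k}(A)\le D_{c_mk}(A)$ of $A$.*

*In particular, in the range $k<c_m\log N$ treated in [8], it suffices to use $c_p\log N$ partitionings, with the constant $c_p=c_m(3c_m+c+1)/p$.*

*Proof* Fix $A$ and a set $F$ consisting of $k$ of its $3k$ nearest neighbors. A final set has at most $m$ points. So by Theorem 3, in one partitioning each $B\in F$ is the center of the final set of $A$ with probability at least $p/m$. These $k$ events are disjoint, so that center lies in $F$ with probability at least $p/c_m$. By independence, $\mathcal N(A)$ misses all of $F$ with probability at most $e^{-pT/c_m}$.

If the claim fails for $A$, then $\mathcal N(A)$ misses some such $F$. A union bound over $A$ and $F$ bounds the failure probability by $N\,2^{3k}e^{-pT/c_m}\le N^{-c}$. □

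The bounds on the density estimates follow at once.

**Theorem 5** *Whenever the conclusion of Theorem 4 holds for $A$,*

$$D_k(A)\le\tilde D_k(A)\le D_{3k}(A)\qquad\text{and}\qquad\frac{D_k(A)}2\le\frac1{2k}\sum_{j=1}^{2k}D_j(A)\le Davg(A)\le D_{3k}(A).$$

*Proof* For $j\le2k$ we have $D_j(A)\le\tilde D_j(A)\le D_{3k}(A)$. The value $Davg(A)$ is the mean of $\tilde D_1(A),\dots,\tilde D_{2k}(A)$, together with further copies of $\tilde D_{2k}(A)$ if there are ties. Finally, at least half of $D_1(A),\dots,D_{2k}(A)$ are at least $D_k(A)$. □

Thus both estimates are within a constant factor of the core distance whenever $D_{3k}(A)=O(D_k(A))$. The first chain implies Theorem 10 of [8], and the second implies the upper bound in its Theorem 11.

The lower bound stated in that theorem, $D_k(A)\le Davg(A)$, is false. Take $k=2$, and let the distances from $A$ be $0.5,\,1,\,1.01,\,1.02,\,1.03,\,1.04,\,2^7,\,2^8,\dots$, so that (1) holds and (2) holds with $K=2$. By Theorem 3, the nearest neighbor is missed with probability at most $e^{-pT/m}$. Together with Theorem 4, this gives $Davg(A)\le(0.5+3\cdot1.04)/4<1=D_2(A)$ whp.

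Our last result is not needed for the proofs above. It shows that under (1) alone, no constant $c_p$ independent of $K$ makes the main theorem true.

**Theorem 6** *Fix $k$ and $c_m$. For all large $n$ there is a set of $N=2n+1$ points, each satisfying (1) for every $f_d>1$, that contains a point $A$ with the following property. The probability that $\mathcal N(A)$ has any point within distance $1.7\,r$ of $A$ is at most $T\,m^{1/8}n^{-1/40}$.*

*Proof* See the appendix. □

Since $K=N/m$ is always admissible, $\Omega(K^{1/40})$ partitionings can be necessary. The polynomial dependence on $K$ in Theorem 4 is therefore best possible, apart from the exponent.

## 7 Conclusion

The quality guarantee of SOPTICS rests on one fact: a close pair survives a partitioning with constant probability. This follows from comparing, at each set size, the chance of shrinking the set with the chance of separating the pair. The argument is independent of the dimension, and it shows which property of the data governs the number of partitionings.

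## 8 Appendix

**Proof of Theorem 6:** Let $e_0,\dots,e_{2n}$ be an orthonormal basis, with $n>m$. The points are

$$A=0,\qquad X=\{e_0+e_i/n:1\le i\le n\},\qquad Y=\{\sqrt3\,e_{n+i}:1\le i\le n\}.$$

For every point $P$, the ball $\mathcal N(P,D_m(P))$ contains $X$. Hence (1) holds at $P$: it is trivial for $f_g=1$, and for $f_g\ge2$ its right side is at least $2^{\sqrt2}n>N$. At $A$ we have $r=\sqrt{1+n^{-2}}$, so all of $Y$ lies beyond $1.7\,r$. It suffices to show that, in one partitioning, the final set of $A$ meets $X$ with probability at most $m^{1/8}n^{-1/40}$.

Let $x$ and $y$ count the points of $X$ and $Y$ in the current set of $A$. Let $x'$ and $y'$ be the counts after one split. We claim that for large $n$,

$$Z=x^{1/10}(y+1)^{-1/8}$$

is a supermartingale. We may assume $x\ge1$. Fix the pivot $Q$, and take $L=(g_0,\dots,g_{2n})$ to be standard Gaussian, which does not change the law of the split.

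First condition on the projections of $X\cup\{Q\}$, which determine $x'$. Each current point of $Y\setminus\{Q\}$ then stays with $A$ independently with probability at least $1/2$. For $W\sim\mathrm{Bin}(j,1/2)$ we have $\mathbb E[1/(W+1)]\le2/(j+1)$. By Jensen's inequality, the conditional mean of $((y+1)/(y'+1))^{1/8}$ is thus at most $2^{1/8}$ if $Q\notin Y$, and at most $(2(y+1)/y)^{1/8}\le2^{1/4}$ if $Q\in Y$.

Next we bound the mean of $(x'/x)^{1/10}$. All of $X$ projects within $\max_i|g_i|/n$ of $g_0$, and this error tends to zero in probability. The $o(1)$ terms below are therefore uniform in the current set and the pivot.

- Suppose $Q\notin X$. The split separates $A$ from $e_0$ with probability $1/2$ if $Q=A$, and with probability $1/6$ if $Q\in Y$, since the angle at $Q$ is then $\pi/6$. So $x'=0$ with probability at least $1/6-o(1)$, and the mean is at most $5/6+o(1)$.
- Suppose $Q\in X$. Its rank $i$ among the projections of the $x$ current points of $X$ is uniform and independent of $g_0$. Except with probability $o(1)$, we have $x'=i$ when $g_0>0$ and $x'=x-i$ when $g_0<0$. Up to $o(1)$, the mean is thus a trapezoidal sum for $\int_0^1u^{1/10}\,du$. By concavity, it is at most $10/11+o(1)$.

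Both $2^{1/4}\cdot5/6$ and $2^{1/8}\cdot10/11$ are below $0.992$, which proves the claim.

Initially $Z\le n^{-1/40}$, while a final set that meets $X$ has $Z\ge m^{-1/8}$. Optional stopping and Markov's inequality give the required bound. □
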